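# HARDNESS RESULTS FOR SMOOTH QUASI-CONVEX AND PSEUDO-CONVEX INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Memory gradient methods are usually analyzed through inequalities between two iterates. For convex functions with Lipschitz gradient, such inequalities describe all possible values and gradients exactly. We show that quasi-convex, pseudo-convex and r-convex functions admit no such description. For all $k$ and $\Gamma$ there is a finite data set in the plane such that any $k$ of its members are interpolated by an r-convex function with 1-Lipschitz gradient, while no quasi-convex function with $\Gamma$-Lipschitz gradient interpolates them all. For rational data written in binary, with the dimension part of the input, interpolation is coNP-hard. Unless P = NP, the best Lipschitz constant for $N$ such points cannot be approximated in polynomial time within a factor $N^{1-\varepsilon}$. The hardness persists for data recorded by a gradient method with unrestricted memory and coefficients. Both results also hold when only function values are given.

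## 1. Introduction

We are concerned with first-order methods for the problem

$$\min\{f(z): z\in R^n\},\tag{1}$$

where $f$ is *$L$-smooth*, that is, $\nabla f$ is $L$-Lipschitz on $R^n$.

Miele and Cantrell [14] introduced the memory gradient method, and Cragg and Levy [6] extended it to longer memories. Sun and Liu [15] studied a three-term version. Under conditions on its parameters, they proved that the whole sequence converges for quasi-convex and pseudo-convex functions having a minimizer, as Kiwiel and Murty [11] had done for steepest descent. All these methods have the form

$$z_{i+1}=z_i-\sum_{j\le i}\gamma_{ij}\nabla f(z_j).\tag{2}$$

In the convergence proofs, quasi-convexity enters through the two-point implication

$$f(w)\le f(z)\ \Longrightarrow\ \langle\nabla f(z),w-z\rangle\le0.\tag{3}$$

One would like to know everything else that smoothness and generalized convexity imply about the stored information. A *data set* is a finite family of triples $(z_i,f_i,g_i)$. A function $f$ *interpolates* it if $f(z_i)=f_i$ and $\nabla f(z_i)=g_i$ for all $i$. Taylor, Hendrickx and Glineur [16] and Azagra and Mudarra [3] proved that an $L$-smooth convex interpolant exists if and only if

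$$f_j\ge f_i+\langle g_i,z_j-z_i\rangle+\frac1{2L}\|g_j-g_i\|^2\quad\text{for all } i,j.$$

This makes the performance estimation approach of Drori and Teboulle [8] exact: for fixed coefficients, the worst case of (2) is the value of a semidefinite program. Two-point conditions also characterize $L$-smooth interpolation without convexity (Wells [17], Le Gruyer [13]). When only values are given, subsets of bounded size determine the best smoothness norm up to a constant factor in each fixed dimension. This is Fefferman's finiteness principle [9], and it remains true for nonnegative interpolants [10].

The present paper shows that these facts have no counterpart for generalized convex functions. Following Avriel [2], call $f$ *r-convex* if $e^{rf}$ is convex for some $r>0$. For differentiable functions,

$$\text{convex}\Rightarrow\text{r-convex}\Rightarrow\text{pseudo-convex}\Rightarrow\text{quasi-convex}.$$

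Throughout, $\mathcal C$ is any class of quasi-convex functions that contains all differentiable r-convex ones. We prove the following.

* No conditions involving a bounded number of points characterize smooth interpolation in $\mathcal C$, even in the plane and even up to an arbitrary factor in $L$.
* For rational data in binary and variable dimension, smooth interpolation in $\mathcal C$ is coNP-hard, even with a gap $N^{1-\varepsilon}$ in $L$. So is deciding which answers are possible at the next step of (2), with unrestricted coefficients, given the earlier answers.

To our knowledge neither result was known. Ahmadi et al. [1] proved that recognizing quasi-convex quartic polynomials is NP-hard, but in that setting convexity is hard too. Bolte and Pauwels [5] interpolate level sets by smooth convex functions, and De Pascale and Pegon [7] give a quasi-convex version of Rockafellar's theorem. We use the sup-convolution of Lasry and Lions [12]. Our treatment of one clause at a time was suggested by the sequential convexification of Balas [4].

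Section 2 gives the basic constructions. Section 3 treats finite-point conditions, and Section 4 contains the complexity results. Section 5 states their limitations.

## 2. The Basic Constructions

Write $z=(x,y)\in R^{n-1}\times R$, call $y$ the *height* of $z$, and put $e=(0,1)$. We use the convex 1-smooth function

$$\kappa(\sigma)=\max_{0\le\alpha\le1}(\alpha\sigma-\alpha^2/2),$$

which equals $0$, $\sigma^2/2$ and $\sigma-1/2$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$, respectively.

The first lemma shows that closely spaced data on a vertical line, which we call a *ladder*, force low function values far away from the line.

**Lemma 1** Let $f$ be quasi-convex and $L$-smooth. Let $0<s\le1/(16L)$, $t_0\ge0$, $b\ge4s$, $\langle g,e\rangle=-1$, and let $J\ge1$ be an integer. Suppose that

$$f(p+te)=-t,\qquad\|\nabla f(p+te)-g\|\le\eta\qquad(t=t_0+js,\ \ j=-2,\dots,J-1).$$

Suppose also that $z$ satisfies

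$$f(z)\le-t_0,\qquad\langle g,p-z\rangle\le t_0+b,\qquad\eta(\|z-p\|+t_0+6Js)<s.$$

Put $\theta=4^{1-J}s/b$. Then for some $y\in[0,t_0+4Js]$,

$$f((1-\theta)p+\theta z+ye)\le-t_0-Js.$$

PROOF. Let $T(w)=\langle g,p-w\rangle$, so that $T(p)=0$ and $T(w+te)=T(w)+t$. We construct points

$$z_j=(1-\theta_j)p+\theta_jz+y_je,\qquad0\le y_j\le t_0+4js,$$

such that $f(z_j)\le-t$ and $T(z_j)\le t+b_j$ for $t=t_0+js$. Here $b_0=b$ and $b_j=4s$ for $j\ge1$. Start with $\theta_0=1$ and $y_0=0$.

Given $z_j$ with $j<J$, put $\vartheta=s/b_j$ and $w=(1-\vartheta)(p+te)+\vartheta z_j$. Then $T(w)\le t+s$, and $f(w)\le-t$ by quasi-convexity. For $p'=p+(t-2s)e$ we have

$$\langle g,w-4se-p'\rangle\ge s,\qquad\|w-4se-p'\|\le\|z-p\|+t_0+6Js.$$

Hence $\langle\nabla f(p'),w-4se-p'\rangle>0$, and (3) gives $f(w-4se)>-t+2s$. By smoothness,

$$f(w+4se)\le2f(w)-f(w-4se)+16Ls^2\le-t-s.$$

Also $T(w+4se)\le(t+s)+4s$. Thus $z_{j+1}=w+4se$ has the required properties, with $\theta_{j+1}=\vartheta\theta_j$ and $y_{j+1}=(1-\vartheta)t+\vartheta y_j+4s$. Finally, $\theta_J=\theta$. □

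We shall take $\eta=0$ except in Corollary 3.

Interpolants will be built from moving graphs $y=H(x,t)$. Call a quadruple $(x,t,a,c)$ *flat* for $H$ if

$$H(x',t')=c+\langle a,x'-x\rangle+t'\quad\text{whenever }\|x'-x\|\le\tfrac12,\ |t'-t|\le\tfrac1{16}.$$

Given $\delta>0$, we associate with any quadruple the triple

$$\Big(\big(x,\ c+t+\tfrac\delta2\|g\|^2\big),\ -t,\ g\Big),\qquad g=(a,-1).\tag{4}$$

**Lemma 2** Let $H:R^{n-1}\times R\to R$ have a locally Lipschitz gradient and be convex in $x$. Put $v=H_t$. Suppose that, for some $A\ge1$ and $V<\infty$, almost everywhere

$$\tfrac12\le v\le V,\quad\|H_x\|\le A,\quad\|H_{xx}\|\le A,\quad\|H_{xt}\|\le Av^2,\quad|H_{tt}|\le Av^3.\tag{5}$$

Put $\delta=1/(20A^3)$. Then some $(1/\delta)$-smooth r-convex function $f$ interpolates the triples (4) of all flat quadruples. It is affine on the open ball of radius $\delta/8$ about the point of each such triple.

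PROOF. Define $F(x,y)=-t$, where $t$ is the unique solution of $H(x,t)=y$. The sublevel sets of $F$ are the epigraphs of the functions $H(\cdot,t)$, so $F$ is quasi-convex. Moreover,

$$\nabla F=(H_x,-1)/v,\qquad1/V\le\|\nabla F\|\le2A/v.$$

The map $(x,t)\mapsto(x,H(x,t))$ is locally bi-Lipschitz. The chain rule therefore gives, almost everywhere,

$$\|\nabla^2F\|\le\frac1v\Big(A+Av^2\frac{2A}v\Big)+\frac{2A}{v^2}\Big(Av^2+Av^3\frac{2A}v\Big)\le10A^3.$$

Thus $F$ is $1/(2\delta)$-smooth. Put

$$f(w)=\max_z\Big\{F(z)-\frac{\|z-w\|^2}{2\delta}\Big\}.$$

The expression in braces is strongly concave in $z$. Its maximizer is the unique solution of $w=z-\delta\nabla F(z)$, and is a 2-Lipschitz function of $w$. Since $\nabla f(w)=(z-w)/\delta=\nabla F(z)$, the function $f$ is $(1/\delta)$-smooth.

Fix such a pair $w,z$. Put $g=\nabla F(z)$ and $u=g/\|g\|$. By (3) and continuity, $F\ge F(z)$ on the hyperplane through $z$ orthogonal to $u$. For any $w'$, we use its projection onto this hyperplane as a competitor in the definition of $f(w')$. This yields

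$$f(w')\ge F(z)-\frac{\langle u,z-w'\rangle^2}{2\delta}=f(w)+\langle g,w'-w\rangle-\frac{\langle u,w'-w\rangle^2}{2\delta}.$$

Consequently $\nabla^2f+r\nabla f\nabla f^T\succeq0$ almost everywhere, with $r=V^2/\delta$. The function $e^{rf}$ has a locally Lipschitz gradient and an almost everywhere positive semidefinite Hessian, so it is convex.

Now take a flat quadruple. Let $w_0$ and $g$ be the point and the gradient in (4), and put $\ell(x',y')=c+\langle a,x'-x\rangle-y'$. Then $F=\ell$ wherever $\|x'-x\|\le1/2$ and $|\ell+t|\le1/16$. Since $\|g\|^2\le2A^2$, the point $w+\delta g$ is interior to this region whenever $\|w-w_0\|<\delta/8$. It is therefore the maximizer for $w$, and $f(w)=\ell(w)+\delta\|g\|^2/2$. In particular, $f(w_0)=-t$ and $\nabla f(w_0)=g$. □

The smoothness constant in Lemma 2 does not depend on $V$. The next lemma exploits this. It will let us raise a graph by an arbitrarily large amount $D$ where a parameter $\varphi$ vanishes, while leaving its motion unchanged where $\varphi\ge1$.

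**Lemma 3** There is an absolute constant $C$ with the following property. For each $D\ge32$ there are $C^\infty$ functions $\chi(t)$ and $B(\varphi,t)$, with $\chi'$ and $B_t$ nonnegative and bounded, such that:

(i) $\chi=B=0$ for $t\le-1/4$. For $t\ge1/4$ we have $\chi=1$, $B_t=0$ and $B(0,t)=1$. Also $B=0$ for $\varphi\ge1$.

(ii) With $v_0=1+B_t(\varphi,t)$,
$$|B_\varphi|+|B_{\varphi\varphi}|\le C,\qquad|B_{\varphi t}|\le Cv_0^2,\qquad|B_{tt}|\le Cv_0^3.$$

(iii) With $v_0=1+B_t(0,t)$, for every $\Delta\in[0,D]$,
$$\chi'\le Cv_0^2,\qquad\Delta|\chi''|\le C(v_0+\Delta\chi')^3.$$

PROOF. Fix a $C^\infty$ function $\omega:R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put

$$\rho=(t^2+\varphi^8+D^{-2})^{1/4},\qquad\rho_0=(t^2+D^{-2})^{1/4}.$$

Define $B$ and $\chi$ by integrating, from $t=-1/4$,

$$B_t=c_1\frac{\omega(\rho)}\rho,\qquad\chi'=c_2\frac{\omega(\rho_0)}{D\rho_0^4}.$$

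Both expressions vanish for $|t|\ge1/4$, and the first vanishes for $|\varphi|\ge1$. Since $\rho_0\le1/4$ for $|t|\le1/32$,

$$\frac14\le\int\frac{\omega(\rho_0)}{\rho_0}dt\le2,\qquad\frac\pi2\le\int\frac{\omega(\rho_0)}{D\rho_0^4}dt\le\pi.$$

Let $c_1,c_2$ be the reciprocals of these integrals. Then (i) holds, and $1/\rho\le C(1+B_t)$ everywhere. Here and below, $C$ denotes absolute constants.

As a function of $\rho^4$, the quotient $\omega(\rho)/\rho$ has first and second derivatives bounded by $C\rho^{-5}$ and $C\rho^{-9}$. Using $\varphi^2\le\rho$, $|t|\le\rho^2$, and $|\varphi|\le1$ on the support, we obtain

$$|B_{t\varphi}|+|B_{t\varphi\varphi}|\le C\varphi^6\rho^{-5}\le C\rho^{-2},\qquad|B_{tt}|\le C\rho^{-3}.$$

For $\varphi\ne0$, the substitution $t=\varphi^4\tau$ gives $\int\varphi^6\rho^{-5}dt\le\int(1+\tau^2)^{-5/4}d\tau<\infty$. This proves (ii).

Since $1/D\le\rho_0^2$, we have $\chi'\le C\rho_0^{-2}$. Since $\omega'$ is supported in $[1/4,1/2]$, differentiation gives $|\chi''|\le C/D+2\chi'\rho_0^{-2}$. Hence $\Delta|\chi''|\le C+Cv_0^2\Delta\chi'$, which proves (iii). □

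## 3. Analysis of Finite-Point Conditions

A complete ladder carries information from its highest level to its lowest. If enough consecutive rungs are missing, Lemma 3 can interrupt this process.

**Theorem 1** For every positive integer $k$ and every $\Gamma\ge1$, there is a finite rational data set in $R^2$ such that:

(i) any $k$ of its triples are interpolated by a 1-smooth r-convex function;

(ii) no $\Gamma$-smooth quasi-convex function interpolates the whole set.

PROOF. Let $A$ be a sufficiently large absolute integer constant, and put $\delta=1/(20A^3)$. Choose an integer $M\ge16\Gamma/\delta$, and set

$$s=1/M,\qquad T=4(k+1),\qquad D=4T\cdot4^{MT}.$$

Take the triples (4) of the quadruples

$$(D-1,0,0,0),\qquad(-1,t,0,0)\ \ (t=-2s,-s,\dots,T),\qquad(2,T,1,3/2).$$

We prove (i) with the constant $1/\delta$ and (ii) with the constant $M/16$. Multiplying all values and gradients by $\delta$ then gives the theorem.

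(i) Select $k$ quadruples. One of the intervals $(4j,4j+4)$, $0\le j\le k$, contains none of their times $t$. Let $t_*$ be its midpoint. Fix a $C^\infty$ function $E$ with $0\le E'\le1/2$, equal to $0$ on $(-\infty,-3/2]$ and to $1$ on $[3/2,\infty)$. Put $\Delta(x)=\kappa(x)-\kappa(x-D)\in[0,D]$ and

$$H(x,t)=t+\kappa(x-D)+\chi(t-t_*)\Delta(x)+B(0,t-t_*)-E(t-t_*).$$

The part depending on $x$ is a convex combination of $\kappa(x)$ and $\kappa(x-D)$. Also $H_t\ge\frac12(1+B_t+\Delta\chi')$. Lemma 3 now gives (5) with an absolute constant $A$.

We have $H=t+\kappa(x-D)$ for $t\le t_*-3/2$, and $H=t+\kappa(x)$ for $t\ge t_*+3/2$. Hence all the selected quadruples are flat, and Lemma 2 supplies the interpolant.

(ii) Suppose that $f$ is an $(M/16)$-smooth quasi-convex interpolant. Apply Lemma 1 with

$$p=(-1,\delta/2),\quad z=(D-1,\delta/2),\quad g=(0,-1),\quad t_0=0,\quad b=4s,\quad J=MT.$$

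Then $\theta=4^{-MT}$. We obtain a point $w=(4T-1,\ \delta/2+y)$ with $y\le4T$ and $f(w)\le-T$. The last triple has point $z^\circ=(2,T+3/2+\delta)$, value $-T$ and gradient $(1,-1)$. Thus

$$\langle\nabla f(z^\circ),w-z^\circ\rangle\ge T-3/2>2,\tag{6}$$

contrary to (3). □

**Remark** Any condition on at most $k$ triples that holds for all 1-smooth functions in $\mathcal C$ holds for this data set. Therefore no collection of such conditions guarantees a $\Gamma$-smooth interpolant in $\mathcal C$.

## 4. Complexity Results for Generalized Convex Functions

We reduce from 3-SAT. Consider a formula with $q$ variables and clauses $Q_1,\dots,Q_m$, each a set of one to three literals. Number the literals $\lambda=1,\dots,2q$, and let $\bar\lambda$ denote the negation of $\lambda$.

Each clause receives an interval of levels, with one ladder for each of its literals. By Lemma 1, a low point can be carried across the interval along any of these ladders. Using the ladder of $\lambda$ makes the coordinate $x_\lambda$ large, which obstructs later use of the ladder of $\bar\lambda$. A satisfying assignment thus carries a point through all the levels, where it conflicts with one last triple.

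Let $n=2q+2$. Write $x=(\xi,x_1,\dots,x_{2q})$, with coordinate vectors $e_\xi,e_1,\dots,e_{2q}$. For parameters $K$ and $D$, define

$$\sigma_\lambda=-1-x_{\bar\lambda},\qquad\sigma'_\lambda=\frac{x_\lambda-\xi}D-1,$$

$$P(x)=\kappa(\xi-D)+\sum_\lambda\big[\kappa(-x_\lambda)+K\kappa(\sigma_\lambda)+K\kappa(\sigma'_\lambda)\big].$$

The reduction follows. The absolute positive integers $C_1,C_2$ are fixed in Lemma 5.

**Data:** The formula and a fixed $\varepsilon\in(0,1)$.

**Step 1:** Set
$$K=C_1m,\quad A=C_2qm,\quad\delta=\frac1{20A^3},\quad M=\Big(\frac{560qm}\delta\Big)^{\lceil1/\varepsilon\rceil},\quad s=\frac1M,$$
$$Y=4K+(m+1)(m+3),\quad b=Y+9K+4,\quad\theta=4^{1-M}s/b,\quad D=(Y+2)\theta^{-m}.$$

**Step 2:** For $i=0,\dots,2q+1$, let $x^i$ have the coordinates
$$\xi=D+2+3(2q-i),\qquad x_\lambda=3(K+1)(i-\lambda)+1.$$
List $(x^i,t^i,\nabla P(x^i),P(x^i))$. Choose $t^i$ so that the point in (4) has height $3(i-2q-1)$; this gives $t^i<0$.

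**Step 3:** Let $x^*$ have $\xi=D-1$ and all $x_\lambda=1$. List $(x^*,0,0,0)$.

**Step 4:** Let $p^\lambda$ have $\xi=-1$, $x_\lambda=3D$, $x_{\bar\lambda}=-3$, and all other coordinates equal to $1$. For $1\le k\le m$, $\lambda\in Q_k$ and $t=k-1+js$ with $j=-2,\dots,M$, list
$$\big(p^\lambda,\ t,\ \nabla P(p^\lambda),\ P(p^\lambda)+\#\{l<k:\lambda\notin Q_l\}\big).$$

**Step 5:** Let $x^\circ$ have $\xi=2$ and all $x_\lambda=1$. List $(x^\circ,m,e_\xi,m+3/2)$.

**Step 6:** Convert the quadruples into triples by (4), and multiply all values and gradients by $\delta$.

Note that $D\ge Mb>6q(K+1)+2$. On the ball of radius $1/2$ about each listed $x$, every argument of $\kappa$ in $P$ stays outside $(0,1)$. Hence $P$ is affine on each of these balls. It vanishes on the balls about $x^*$ and $x^\circ$, and

$$P(p^\lambda)=\frac52+K\Big(3+\frac1D\Big),\qquad\nabla P(p^\lambda)=-(K+1)e_{\bar\lambda}+\frac KD(e_\lambda-e_\xi).\tag{7}$$

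The next objects serve only to prove that an interpolant exists; the reduction does not compute them. For $0\le k\le m$, let $\mathcal S_k$ consist of the sets of literals that contain no complementary pair and meet each of $Q_1,\dots,Q_k$. For $(\alpha,\beta)\in[0,1]\times[0,1]^{2q}$, put

$$W_k(\alpha,\beta)=\max\Big(\{0\}\cup\Big\{\alpha-\sum_{\lambda\in S}\beta_\lambda:S\in\mathcal S_k\Big\}\Big),$$

$$h_k(x)=\max_{\alpha,\beta}\Big\{\alpha\xi-\sum_\lambda\beta_\lambda x_\lambda-\frac{\alpha^2+\|\beta\|^2}2-DW_k(\alpha,\beta)\Big\}.\tag{8}$$

Write $\Delta_k=h_k-h_{k-1}$.

**Lemma 4** Each $h_k$ is convex and 1-smooth, with $\|\nabla h_k\|\le\sqrt{2q+1}$. Moreover:

(i) $h_0=\kappa(\xi-D)+\sum_\lambda\kappa(-x_\lambda)$. If the formula is unsatisfiable, then $h_m=\kappa(\xi)+\sum_\lambda\kappa(-x_\lambda)$.

(ii) $0\le\Delta_k\le D$, and $\Delta_k(x)=0$ when $\xi\le0$.

(iii) If $x_\lambda>\xi$ and $x_{\bar\lambda}<-1$ for some $\lambda\in Q_k$, then $\Delta_k(x)=0$.

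PROOF. Since $W_k$ is convex, the objective in (8) is 1-strongly concave. Thus $h_k$ is convex and 1-smooth, with gradient $(\alpha,-\beta)$ at the maximizer.

We have $\alpha=W_0\ge W_1\ge\dots\ge W_m\ge0$, and $W_m=0$ for an unsatisfiable formula. This proves (i) and the bounds in (ii). It also gives $h_0\le h_k\le\kappa(\xi)+\sum_\lambda\kappa(-x_\lambda)$, and these two bounds coincide when $\xi\le0$.

For (iii), let $(\alpha,\beta)$ be the maximizer in (8). The objective is strictly increasing in $\beta_{\bar\lambda}$, so $\beta_{\bar\lambda}=1$. If $\alpha$ and $\beta_\lambda$ were both positive, we could lower them by the same small amount. This would not increase $W_k$, and it would increase the rest of the objective because $x_\lambda>\xi$. Hence $\alpha=0$ or $\beta_\lambda=0$.

If $\alpha=0$, then $W_{k-1}=W_k=0$ at this point. If $\beta_\lambda=0$, consider any $S\in\mathcal S_{k-1}$. Either $\bar\lambda\in S$, and then $\alpha-\sum_{\mu\in S}\beta_\mu\le0$, or $S\cup\{\lambda\}$ belongs to $\mathcal S_k$ and has the same sum. In all cases $W_{k-1}(\alpha,\beta)\le W_k(\alpha,\beta)$. Therefore $h_{k-1}(x)\ge h_k(x)$. □

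Fix a $C^\infty$ function $\psi:R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\tau_k=k-1/2$, define

$$\varphi_k(x)=\sum_{\lambda\in Q_k}\psi(\sigma_\lambda)\psi(\sigma'_\lambda),$$

$$H(x,t)=t+P(x)+\sum_{k=1}^m\big[\chi(t-\tau_k)\Delta_k(x)+B(\varphi_k(x),t-\tau_k)\big].\tag{9}$$

**Lemma 5** For suitable absolute integers $C_1,C_2$, the function (9) satisfies the hypotheses of Lemma 2. The quadruples of Steps 2–4 are flat for it. If the formula is unsatisfiable, so is the quadruple of Step 5.

PROOF. We first prove convexity in $x$. The intervals $[\tau_k-1/4,\tau_k+1/4]$ are disjoint. Hence $h_0+\sum_k\chi(t-\tau_k)\Delta_k$ is always a convex combination of two consecutive functions $h_k$.

Regard $B(\varphi_k,t-\tau_k)$ as a function of the at most six variables $\sigma_\lambda,\sigma'_\lambda$ with $\lambda\in Q_k$. By Lemma 3(ii), its Hessian has norm at most an absolute integer $C_1$. The row and column belonging to a variable vanish unless that variable lies in $(0,1)$, where $\kappa''=1$. Therefore

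$$B(\varphi_k,t-\tau_k)+C_1\sum_{\lambda\in Q_k}[\kappa(\sigma_\lambda)+\kappa(\sigma'_\lambda)]$$

is convex in these variables, and hence in $x$. Since $K=C_1m$, the function $H(\cdot,t)$ is convex.

Next we verify (5). The same decomposition bounds $\|H_x\|$ and $\|H_{xx}\|$ by an absolute multiple of $qm$. Outside the above intervals, $H_t=1$. In the $k$th interval,

$$v=1+B_t(\varphi_k,t-\tau_k)+\chi'(t-\tau_k)\Delta_k,$$

$$H_{xt}=B_{\varphi t}\nabla\varphi_k+\chi'\nabla\Delta_k,\qquad H_{tt}=B_{tt}+\chi''\Delta_k.$$

In particular, $v$ is bounded and at least $1$. Lemma 3(ii) controls the terms containing $B$. On the open set $\{\varphi_k>0\}$ the other terms vanish, by Lemma 4(iii). Where $\varphi_k=0$, Lemma 3(iii) controls them. This proves (5) with $A=C_2qm$.

It remains to check flatness. For $t\le1/4$ we have $H=t+P(x)$, which covers Steps 2 and 3.

On the ball of radius $1/2$ about $p^\lambda$, every $\Delta_l$ vanishes because $\xi<0$. There $\varphi_l=1$ if $\lambda\in Q_l$, and $\varphi_l=0$ otherwise. For $\lambda\in Q_k$ and $k-5/4\le t\le k+1/4$, Lemma 3(i) thus gives

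$$H=t+P(x)+\#\{l<k:\lambda\notin Q_l\}.$$

Since $s\le1/16$, this covers Step 4.

On the ball about $x^\circ$, every $\varphi_l$ vanishes. If the formula is unsatisfiable, Lemma 4(i) gives $H=t+\kappa(\xi)+m$ there for $t\ge m-1/4$. This covers Step 5. □

**Theorem 2** Fix $\varepsilon\in(0,1)$. The reduction runs in polynomial time and produces $N$ rational triples $(z_i,f_i,g_i)$ in $R^{2q+2}$, written in binary, such that:

(i) if the formula is unsatisfiable, a 1-smooth r-convex function interpolates them;

(ii) if the formula is satisfiable, no $N^{1-\varepsilon}$-smooth quasi-convex function interpolates them;

(iii) in either case, a 1-smooth r-convex function interpolates all triples except the last;

(iv) $z_{i+1}-z_i\in\operatorname{span}\{g_0,\dots,g_i\}$ for every $i$.

PROOF. We have $N\le3m(M+3)+2q+4\le7mM$. Both $M$ and $\log D$ are polynomially bounded in $q$ and $m$, so the reduction takes polynomial time. The choice of $M$ also gives

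$$\delta M/16\ge(35qmM)^{1-\varepsilon}\ge((n+1)N)^{1-\varepsilon}.\tag{10}$$

Parts (i) and (iii) follow from Lemmas 2 and 5 after multiplication by $\delta$. For (ii) and (iv) we use the triples before this multiplication.

To prove (ii), suppose that $f$ is an $(M/16)$-smooth quasi-convex interpolant. By (10), it suffices to derive a contradiction. Fix a satisfying assignment, and choose a true literal $\lambda_k\in Q_k$ for each $k$. We construct points $w_0,\dots,w_m$ with the following properties:

* $f(w_k)\le-k$.
* The $x$-part of $w_k$ is a convex combination of $x^*,p^{\lambda_1},\dots,p^{\lambda_k}$ in which $x^*$ has weight $\theta^k$.
* The height of $w_k$ lies in $[0,\ 4K+(k+1)(m+3)]$, and so is at most $Y$.

Take for $w_0$ the point of Step 3. Suppose that $w_{k-1}=(x,y)$ has been constructed, and put $\lambda=\lambda_k$. The triples of Step 4 for $(k,\lambda)$ form a ladder $(p+te,-t,g)$. By (7), the height of $p$ lies in $[0,4K+m+3]$.

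Since $\bar\lambda$ is false, it differs from all earlier chosen literals. Hence $x_{\bar\lambda}\le1$. Also $x_\lambda\ge-3$ and $\xi\le D-1$. By (7),

$$\langle g,p-w_{k-1}\rangle\le(K+1)(x_{\bar\lambda}+3)+\frac KD(3D-x_\lambda+\xi+1)+Y\le b.$$

Lemma 1, with $t_0=k-1$ and $J=M$, gives a point

$$w_k=(1-\theta)p+\theta w_{k-1}+y'e,\qquad0\le y'\le m+3,$$

that has all three properties.

The $\xi$-coordinate of $w_m$ is $-1+\theta^mD=Y+1$. The last triple has point $z^\circ=(x^\circ,2m+3/2+\delta)$, value $-m$ and gradient $(e_\xi,-1)$. Consequently

$$\langle\nabla f(z^\circ),w_m-z^\circ\rangle\ge2m+1/2>2.\tag{11}$$

Since $f(w_m)\le f(z^\circ)$, this contradicts (3).

For (iv), the gradients in Step 2 are

$$g_i=\Big(e_\xi-(K+1)\sum_{\lambda>i}e_\lambda,\ -1\Big)\quad(0\le i\le2q),\qquad g_{2q+1}=(0,-1).$$

The corresponding points satisfy $z_i=z_0-3ig_0$. These gradients form a basis of $R^n$, so every later step also lies in their span. □

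For a data set, let $L_{\mathcal C}$ be the infimum of those $L$ for which an $L$-smooth interpolant exists in $\mathcal C$, with $\inf\emptyset=\infty$.

**Corollary 1** For rational data in binary, with the dimension part of the input:

(i) deciding whether a 1-smooth interpolant exists in $\mathcal C$ is coNP-hard;

(ii) unless P = NP, for no fixed $\varepsilon\in(0,1)$ can a polynomial-time algorithm always return a value between $L_{\mathcal C}$ and $N^{1-\varepsilon}L_{\mathcal C}$.

Both statements hold even if all triples except the last are known to come from a run of (2), with unrestricted coefficients, on a 1-smooth function in $\mathcal C$, and the last point is the next iterate.

PROOF. Apply Theorem 2 with $\varepsilon/2$. An unsatisfiable formula gives a 1-smooth interpolant, and a satisfiable one gives $L_{\mathcal C}\ge N^{1-\varepsilon/2}$. The final assertion follows from parts (iii) and (iv). □

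A *performance estimation problem* specifies rational coefficients in (2), together with rational linear constraints on the values $f(z_i)$ and the products $\langle\nabla f(z_i),\nabla f(z_j)\rangle$. It is feasible for a class if some run on a 1-smooth function of that class, in some dimension, satisfies the constraints. For convex functions this is a semidefinite feasibility problem [16].

**Corollary 2** Feasibility of performance estimation problems for $\mathcal C$ is coNP-hard.

PROOF. Take the data of Theorem 2. By part (iv), linear algebra gives rational coefficients in (2) that produce its points. Prescribe all its values and all inner products of its gradients. If the formula is unsatisfiable, this problem is feasible.

Conversely, take any feasible run. Its gradients span a space isometric to $R^n$, under an isometry that matches them with the prescribed gradients. Restrict the function to the translate of this space through the starting point. By (2), this yields a 1-smooth quasi-convex interpolant of the data. Hence the formula is unsatisfiable. □

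**Corollary 3** Theorem 1 and parts (i) and (ii) of Theorem 2 remain true for data consisting only of points and function values.

PROOF. We again work before the multiplication by $\delta$. Put

$$R_0=12nD,\qquad\eta=\frac s{2R_0},\qquad\zeta=\min\Big\{\frac\delta{10},\frac\eta{nM}\Big\}.$$

Replace each triple by the value $f_i$ at $z_i$ and the values $f_i+\zeta\langle g_i,u\rangle$ at $z_i+\zeta u$, where $u$ runs over the $n$ coordinate vectors.

The interpolants of Lemma 2 are affine on balls containing these points. Moreover, any $k$ of the new values come from at most $k$ triples. Thus the positive assertions persist.

Conversely, an $(M/16)$-smooth function with these values satisfies $\|\nabla f(z_i)-g_i\|\le\eta$. Our contradictions used gradients only in Lemma 1 and in (6) or (11). The number $R_0$ bounds both $\|z-p\|+t_0+6Js$ and the distances occurring in (6) and (11). Hence Lemma 1 still applies, and the final inner products remain positive.

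Finally, in Theorem 2 the number $\zeta$ has polynomially many digits, and (10) covers the $(n+1)N$ new points. □

## 5. Scope of the Results

Theorem 1 and its version for values are unconditional. In particular, the finiteness principle fails for quasi-convex functions with Lipschitz gradient already in the plane.

The complexity results have three limitations.

1. The dimension grows with the formula.
2. Some coordinates are exponentially large, although they have polynomially many digits. We do not prove hardness for data written in unary.
3. The recorded runs use unrestricted coefficients in (2) and need not be descent runs. We do not prove hardness for runs of the three-term method of [15] under its Armijo-like rule, or for one fixed performance measure.

Two-point inequalities may therefore still give sharp results for particular methods. They cannot give a complete description of the possible data, as they do in the convex case.
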